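\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\im}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}
\begin{center}
\textbf{\Large CONSENSUS WITHOUT TRUST IN\\ \ \\ DISTRIBUTED REINFORCEMENT LEARNING}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{.4in}

\noindent\textbf{\large Abstract:} A network of agents evaluates a policy using different, private features, and each agent reports only value estimates to its neighbors. We give a TD($\lambda$) scheme under which every connected group of honest agents comes arbitrarily close both to consensus and to the error bound of a central learner holding all their features. Any number of the other agents may be adversarial. Discounted and average costs are both covered. If all links are one-way, temporal difference learners can instead disagree forever once the horizon exceeds about four times the degree, and this threshold is sharp.

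\section{Introduction}

Distributed temporal difference (TD) learning usually proceeds by averaging weights, which requires common features (see, e.g., Doan et al (2019), Liu and Olshevsky (2023)). Mathkar and Borkar (2013) gave each agent its own features and let it bootstrap from the estimates of its neighbors. (See Hou et al (2026) for a federated scheme with different encoders.) They proved convergence, bounded the error in terms of the \textit{worst} agent's features, and regarded consensus as out of reach. They also expected gossip to lower the maximum error, and asked for a scheme that works for general $\lambda$. Behind all this lies a basic question: can agents who exchange only value estimates do as well as one learner who has all their features?

We show that they can, and that they need not trust each other to do so. Each agent uses its neighbors' estimates as additional \textit{features}, and corrects its own estimate in small steps over several rounds of gossip. Every connected group of honest agents then attains the classical TD($\lambda$) error bound for its \textit{pooled} features, and its members agree, up to terms that vanish polynomially in the number of rounds. The guarantee holds in finite time on a single trajectory and involves no mixing time. It does not depend on how many agents are faulty or on what they send. By comparison, the fault tolerant TD scheme of Wu et al (2021) allows private costs, but needs common features and a bound on the number of faulty neighbors.

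The closest earlier work concerns static prediction. Bayesian agents who exchange estimates come to agree (Aumann 1976; Borkar and Varaiya 1982), and do so quickly (Aaronson 2005). Collina et al (2025) and Kearns et al (2025) showed that regression learners who use each other's predictions as features can compete with the pooled features. We take that device from them. Their arguments rest on a squared error that decreases from one message to the next. For $\lambda<1$, TD fixed points do not minimize such an error, and we show that the corresponding conclusion can in fact fail. Our argument is a different one. On a two-way link, the difference of the two estimates is a feature at \textit{both} ends. To first order it therefore evolves as if there were no function approximation, and the Bellman operator contracts it.

Some other ingredients are also borrowed. The small projected step is that of Nedi\'c and Bertsekas (2003), and a cascade of learners appears in De Asis et al (2020). The weights are learnt by dual averaging (Nesterov 2009) with a clipped prediction, as in Kakade et al (2011). The analysis of TD along an individual sequence goes back to Schapire and Warmuth (1996). Checking untrusted messages against one's own data is the idea behind Xie et al (2019).

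Section 2 treats the discounted cost and Section 3 the average cost. Section 4 compares the scheme with that of Mathkar and Borkar, gives two extensions, and analyzes one-way links.

\section{Discounted cost}

Let $X_t$, $t\ge1$, be an irreducible Markov chain on a finite set $S$, with transition matrix $P=[[p(x,y)]]$ and stationary law $\eta$. The cost at time $t$ is $c_t:=c(X_t,X_{t+1})\in[-1,1]$, and $\bar c(x):=\sum_yp(x,y)c(x,y)$. For $\alpha\in(0,1)$ we wish to estimate $J:=(I-\alpha P)^{-1}\bar c$, which is bounded by the horizon $H:=1/(1-\alpha)$. Functions on $S$ carry the inner product and norm of $L^2(\eta)$, and $|\cdot|$ is the Euclidean norm.

We first recall the case of a single learner. For $\lambda\in[0,1]$, the map
\[
T^{(\lambda)}V:=V+(I-\alpha\lambda P)^{-1}(\bar c+\alpha PV-V)
\]
fixes $J$ and is a contraction of modulus $\beta:=\alpha(1-\lambda)/(1-\alpha\lambda)$. Put $\kappa:=1-\beta^2$. If the features span $W$ and $\Pi_W$ is the orthogonal projection on $W$, then TD($\lambda$) converges to the fixed point $V_W$ of $\Pi_WT^{(\lambda)}$, and
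\begin{equation}
\|V_W-J\|\le\frac{1}{\sqrt\kappa}\min_{f\in W}\|J-f\| \label{classical}
\end{equation}
(Tsitsiklis and Van Roy 1997; Bertsekas 2012). This is our benchmark.

Now place the agents on an undirected graph, and let $\N(i)$ be the set of neighbors of $i$. Agent $i$ observes the costs and its own feature vector $\phi^i(X_t)$. Fix a gain $\gamma\in(0,\frac14]$ and a number $K$ of gossip rounds per time step. Let $\Gamma$ denote clipping to $[-H,H]$.

At time $t$, agent $i$ starts from $v^i_0(t):=0$. In round $k=0,\dots,K-1$ it sends the scalar $v^i_k(t)$ to its neighbors. It clips the numbers it receives, reads a missing one as zero, and computes
\begin{align}
z^i_k(t)&:=\Big(\phi^i(X_t),\ v^i_k(t)/H,\ \big(v^j_k(t)/H\big)_{j\in\N(i)}\Big),\nonumber\\
g^i_k(t)&:=\Gamma\Big(v^i_k(t)+\frac{r^i_k(t)^Tz^i_k(t)}{\gamma\sqrt t}\Big)-v^i_k(t),\label{predict}\\
v^i_{k+1}(t)&:=v^i_k(t)+\gamma g^i_k(t).\nonumber
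\end{align}
Its estimate of $J(X_t)$ is $v^i_K(t)$. All the $v^i_k(t)$ lie in $[-H,H]$. Each round has its own weights and eligibility trace, which start from $r^i_k(1)=\zeta^i_k(0)=0$ and follow
\begin{align}
\delta^i_k(t)&:=c_t+\alpha v^i_k(t+1)-v^i_k(t),\nonumber\\
\zeta^i_k(t)&:=\alpha\lambda\,\zeta^i_k(t-1)+z^i_k(t),\label{learn}\\
r^i_k(t+1)&:=r^i_k(t)+\delta^i_k(t)\zeta^i_k(t)-g^i_k(t)z^i_k(t).\nonumber
\end{align}
This is causal, since $v^i_k(t+1)$ is computed before $r^i_k(t+1)$ is needed. An agent is \textit{honest} if it follows these rules. For any other neighbor $j$, the symbol $v^j_k(t)$ in $z^i_k(t)$ stands for whatever $j$ sends to $i$.

Our assumptions are the following.
\begin{itemize}
\item \textbf{(A1)} Each honest agent has at most $d$ neighbors and satisfies $|\phi^i(x)|\le1$.
\item \textbf{(A2)} There is a filtration $\{\mathcal F_t\}$ such that $X_t$ and all messages of time $t$ are $\mathcal F_t$-measurable, and $X_{t+1}$ has law $p(X_t,\cdot)$ given $\mathcal F_t$.
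\item \textbf{(A3)} $\mathcal I$ is a set of $n$ honest agents that induces a connected subgraph, of diameter $D$.
\end{itemize}

\textbf{Remark:} (A2) says only that nobody sees the future. Faulty agents may collude, know everything else, and tell different neighbors different things. The set $\mathcal I$ is used only in the analysis. No agent knows which of its neighbors belong to it.

The first lemma is deterministic and contains the main idea. We allow $\beta=1$ in it, for use in Section 3.

\textbf{Lemma 1:} Let $T$ be a map of a real Hilbert space into itself, with Lipschitz constant $\beta\le1$ and a fixed point $J$. Let $\kappa:=1-\beta^2$. Given vectors $f_i$, $i\in\mathcal I$, put $f:=\sum_if_i$ and $F:=\sum_i\|f_i\|$. For $i\in\mathcal I$ and $0\le k<K$, let
\[
v^i_0=0,\qquad v^i_{k+1}=v^i_k+\gamma g^i_k,\qquad \rho^i_k:=Tv^i_k-v^i_k,\qquad h^i_k:=\rho^i_k-g^i_k.
\]
Suppose that, for some $\epsilon\ge0$ and all such $i,k$,
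\begin{equation}
\ip{h^i_k}{w/\gamma-g^i_k}\le\epsilon\quad\text{for } w\in\{0,\,-v^i_k,\,nf_i\}\cup\{v^j_k-v^i_k: j\in\N(i)\cap\mathcal I\}.\label{hyp}
\end{equation}
Then the following hold for $i\in\mathcal I$ and $j\in\N(i)\cap\mathcal I$.

(i) If $\beta<1$, then $\|v^i_K-J\|\le(1+\gamma)\E$ and $\|v^i_K-v^j_K\|\le3\sqrt\gamma\,\E$, where
\begin{equation}
\E:=\frac{\|J-f\|+6DF\sqrt\gamma+\sqrt{2\epsilon}}{\sqrt\kappa}+e^{-\gamma\kappa K/2}\|J\|.\label{E}
\end{equation}

(ii) If $\beta=1$ and $\gamma K\ge1$, the averages $\bar\rho^i:=\frac1K\sum_{k<K}\rho^i_k$ satisfy $\|\bar\rho^i\|\le(1+4\gamma)\E'$ and $\|\bar\rho^i-\bar\rho^j\|\le4\sqrt\gamma\,\E'$, where
\[
\E':=2\|J-f\|+6DF\sqrt\gamma+\sqrt{2\epsilon}+\|J\|/\sqrt{\gamma K}.
\]

\textbf{Proof:} Put $a^i_k:=\ip{h^i_k}{g^i_k}+\epsilon$ and $s^i_k:=\|g^i_k\|^2+2a^i_k$. Then (\ref{hyp}) reads $\ip{h^i_k}{w}\le\gamma a^i_k$, and $w=0$ shows that $a^i_k\ge0$. Also
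\begin{equation}
\|\rho^i_k\|^2=\|h^i_k\|^2+s^i_k-2\epsilon.\label{pyth}
\end{equation}
For a sequence of scalars or vectors, write
\[
[y]:=\gamma\sum_{k<K}(1-\gamma\kappa)^{K-1-k}y_k.
\]
Thus $x_{k+1}\le(1-\gamma\kappa)x_k+\gamma y_k$ for all $k$ implies $x_K\le(1-\gamma\kappa)^Kx_0+[y]$, and likewise for equalities. Let $\tau:=[1]$ and $G^2:=\max_{i\in\mathcal I}[s^i]$.

\textit{One link.} Let $i,j\in\mathcal I$ be neighbors, $u_k:=v^i_k-v^j_k$ and $\sigma_k:=\rho^i_k-\rho^j_k$. The Lipschitz property $\|u_k+\sigma_k\|\le\beta\|u_k\|$ is equivalent to
\begin{equation}
2\ip{u_k}{\sigma_k}\le-\kappa\|u_k\|^2-\|\sigma_k\|^2.\label{mono}
\end{equation}
Since $g^i_k-g^j_k=\sigma_k-(h^i_k-h^j_k)$, this gives
\begin{equation}
\|u_{k+1}\|^2\le(1-\gamma\kappa)\|u_k\|^2-\gamma\|\sigma_k\|^2-2\gamma\ip{u_k}{h^i_k-h^j_k}+\gamma^2\|g^i_k-g^j_k\|^2.\label{ustep}
\end{equation}
We apply (\ref{hyp}) at both ends of the link to get $-\ip{u_k}{h^i_k-h^j_k}\le\gamma(a^i_k+a^j_k)$. So the last two terms of (\ref{ustep}) total at most $2\gamma^2(s^i_k+s^j_k)$, and
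\begin{equation}
\|u_K\|^2+[\|\sigma\|^2]\le4\gamma G^2.\label{link}
\end{equation}
Next, $u_{k+1}=(1-\gamma\kappa)u_k+\gamma(\sigma_k+\kappa u_k-h^i_k+h^j_k)$, so that
\[
[h^i]-[h^j]=[\sigma+\kappa u]-u_K.
\]
By (\ref{mono}), $\|\sigma_k+\kappa u_k\|^2\le(1-\kappa)\|\sigma_k\|^2=\beta^2\|\sigma_k\|^2$. The Cauchy--Schwarz inequality and (\ref{link}) now yield
\begin{equation}
\|[h^i]-[h^j]\|\le\beta\sqrt{\tau[\|\sigma\|^2]}+\|u_K\|\le2\sqrt{\gamma(1+\beta^2\tau)}\;G.\label{hlink}
\end{equation}

\textit{One agent.} Fix $o\in\mathcal I$ and put $e_k:=v^o_k-J$. Since $TJ=J$, the pair $(e_k,\rho^o_k)$ also satisfies (\ref{mono}). Hence
\begin{equation}
\|e_{k+1}\|^2\le(1-\gamma\kappa)\|e_k\|^2-\gamma\|\rho^o_k\|^2-2\gamma\ip{e_k}{h^o_k}+\gamma^2\|g^o_k\|^2.\label{estep}
\end{equation}
By (\ref{hyp}) with $w=-v^o_k$, the last two terms total at most $2\gamma\ip{J}{h^o_k}+\gamma^2s^o_k$. Write
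\[
\ip{J}{[h^o]}=\ip{J-f}{[h^o]}+\sum_i\ip{f_i}{[h^o]-[h^i]}+\sum_i\ip{f_i}{[h^i]}.
\]
We bound the first sum by applying (\ref{hlink}) along paths of length at most $D$. The second sum is at most $\gamma G^2/2$, by (\ref{hyp}) with $w=nf_i$. Summing (\ref{estep}) and using (\ref{pyth}), we obtain
\begin{align}
\|e_K\|^2+[\|h^o\|^2]+(1-\gamma)[s^o]\le{}&(1-\gamma\kappa)^K\|J\|^2+2\tau\epsilon+2\ip{J-f}{[h^o]}\nonumber\\
&+4DF\sqrt{\gamma(1+\beta^2\tau)}\;G+\gamma G^2.\label{master}
\end{align}

\textit{Case (i).} Here $\tau\le1/\kappa$, so $1+\beta^2\tau\le1/\kappa$. Also $2\ip{J-f}{[h^o]}\le\tau\|J-f\|^2+[\|h^o\|^2]$. With
\[
E^2:=\frac{\|J-f\|^2+2\epsilon}{\kappa}+e^{-\gamma\kappa K}\|J\|^2,\qquad b:=DF\sqrt{\gamma/\kappa},
\]
(\ref{master}) gives $\|e_K\|^2+(1-\gamma)[s^o]\le E^2+4bG+\gamma G^2$. Choosing $o$ with $[s^o]=G^2$ and using $\gamma\le\frac14$, we get $G^2\le2(E^2+4bG)$. Hence $G\le\sqrt2E+8b$, and
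\[
E^2+4bG\le(E+6b)^2\le\E^2,\qquad G^2\le2\E^2.
\]
So $\|e_K\|^2\le(1+2\gamma)\E^2$ for every $o$, and (\ref{link}) gives $\|u_K\|^2\le8\gamma\E^2$.

\textit{Case (ii).} Here $\tau=\gamma K\ge1$. Let $R^2:=\max_o([\|h^o\|^2]+[s^o])$, so that $G\le R$. For the maximizing $o$, (\ref{master}) gives
\[
(1-2\gamma)R^2\le\|J\|^2+2\tau\epsilon+\big(2\|J-f\|+6DF\sqrt\gamma\big)\sqrt\tau R.
\]
Hence $R/\sqrt\tau\le\E'/(1-2\gamma)\le(1+4\gamma)\E'$. Finally, $\|\bar\rho^i\|\le R/\sqrt\tau$ by (\ref{pyth}), and $\|\bar\rho^i-\bar\rho^j\|\le2\sqrt\gamma R/\sqrt\tau$ by (\ref{link}). \hfill$\Box$

Messages from faulty agents need not be functions of the state. We therefore apply Lemma 1 in the space $\R^m$ of sequences indexed by $t=1,\dots,m$, with the inner product
\[
\ip{x}{y}_m:=\frac1m\sum_{t=1}^mx(t)y(t).
\]
A function $V$ on $S$ is identified with the sequence $V(X_t)$. Define
\begin{equation}
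(Tv)(t):=J(X_t)+\alpha(1-\lambda)\sum_{s=t+1}^m(\alpha\lambda)^{s-t-1}\big(v(s)-J(X_s)\big).\label{T}
\end{equation}
This map fixes $J$. It has Lipschitz constant $\beta$, because a truncated shift has norm at most one. Fix any functions $f_i=\theta_i^T\phi^i$, $i\in\mathcal I$, and put
\[
M:=2H+n\max_i|\theta_i|,\qquad \ell:=1/(1-\alpha\lambda).
\]

\textbf{Lemma 2:} Let $m\ge1$ and $\nu\in(0,1)$. With probability at least $1-\nu$, the sequences generated by (\ref{predict})--(\ref{learn}) satisfy (\ref{hyp}) in $\R^m$, for the map (\ref{T}) and
\[
\epsilon=\epsilon_m:=\frac{M^2\ell}{\gamma\sqrt m}\Big(2d+7+3\sqrt{\log\big(nK(d+3)/\nu\big)}\Big).
\]

\textbf{Proof:} Fix $i$, $k$ and a sequence $w$ from (\ref{hyp}), and drop the indices $i,k$. Then $w(t)=\theta^Tz(t)$ for a constant vector $\theta$, with $|\theta|\le M$ and $|w(t)|\le M$. The sequence $x:=w/\gamma-g$ is adapted and bounded by $2M/\gamma$. Also $|z(t)|^2\le d+2$.

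Let $\delta^\lambda(t):=\sum_{l\ge0}(\alpha\lambda)^l\delta(t+l)$. Then
\[
v(t)+\delta^\lambda(t)=\sum_{l\ge0}(\alpha\lambda)^l\big(c_{t+l}+\alpha(1-\lambda)v(t+l+1)\big)\in[-H,H].
\]
So $\delta^\lambda$ and $\tilde h:=\delta^\lambda-g$ are both bounded by $2H$. Put $b_t:=1/(\gamma\sqrt t)$. Since $(y-\Gamma(y'))(y'-\Gamma(y'))\le0$ for $y\in[-H,H]$ and real $y'$, (\ref{predict}) gives
\[
\tilde h(t)\,b_t\,r(t)^Tz(t)\le\tilde h(t)g(t).
\]
Let $\tilde r(t):=\sum_{s<t}\tilde h(s)z(s)$. Exchanging the order of summation in (\ref{learn}) shows that $\tilde r(t)-r(t)=\alpha\lambda\,\delta^\lambda(t)\zeta(t-1)$, whose norm is at most $2H(\ell-1)\sqrt{d+2}$. Expanding the square, we get
\[
b_t|\tilde r(t+1)|^2\le b_t|\tilde r(t)|^2+2\tilde h(t)g(t)+8H^2(d+2)\ell\,b_t.
\]
As $b_t$ decreases and $\sum_{t\le m}b_t\le2\sqrt m/\gamma$, summation gives
\[
\frac{b_m}2|\tilde r(m+1)|^2\le m\ip{\tilde h}{g}_m+8H^2(d+2)\ell\sqrt m/\gamma.
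\]
On the other hand,
\[
m\ip{\tilde h}{w/\gamma}_m=\frac{\theta^T\tilde r(m+1)}{\gamma}\le\frac{M^2\sqrt m}{2\gamma}+\frac{b_m}2|\tilde r(m+1)|^2.
\]
Since $2H\le M$, we have on every sample path
\begin{equation}
\ip{\tilde h}{x}_m\le\frac{M^2\ell\,(2d+5)}{\gamma\sqrt m}.\label{regret}
\end{equation}

It remains to control $q:=\tilde h-h=\delta^\lambda-\rho$. Put $e:=v-J$ and $\xi_t:=c_t+\alpha J(X_{t+1})-J(X_t)$. Then $|\xi_t|\le M$, and $E[\xi_t|\mathcal F_t]=0$ by (A2). For $t<m$,
\begin{align*}
\delta^\lambda(t)-\alpha\lambda\,\delta^\lambda(t+1)&=\xi_t+\alpha e(t+1)-e(t),\\
\rho(t)-\alpha\lambda\,\rho(t+1)&=\alpha e(t+1)-e(t).
\end{align*}
So $q(t)=\xi_t+\alpha\lambda q(t+1)$ for $t<m$, while $q(m)=v(m)+\delta^\lambda(m)-J(X_m)$ is bounded by $M$. With $y_s:=\sum_{t\le s}(\alpha\lambda)^{s-t}x(t)$, it follows that
\[
m\ip{q}{x}_m=\sum_{s<m}\xi_sy_s+q(m)y_m.
\]
Every term is bounded by $2M^2\ell/\gamma$, and the sum over $s$ is a martingale. By the Azuma--Hoeffding inequality, for any $\chi>0$,
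\[
-\ip{q}{x}_m\le\frac{M^2\ell\,(3\sqrt\chi+2)}{\gamma\sqrt m}
\]
with probability at least $1-e^{-\chi}$. Add this to (\ref{regret}), and take a union bound over the at most $nK(d+3)$ triples $(i,k,w)$. \hfill$\Box$

\textbf{Theorem 1:} Assume (A1)--(A3). Let $f=\sum_{i\in\mathcal I}f_i$, with each $f_i$ in the span of the features of agent $i$. Whatever the agents outside $\mathcal I$ do, almost surely, for all $i\in\mathcal I$ and $j\in\N(i)\cap\mathcal I$,
\[
\limsup_{m\to\infty}\|v^i_K-J\|_m\le(1+\gamma)\E,\qquad \limsup_{m\to\infty}\|v^i_K-v^j_K\|_m\le3\sqrt\gamma\,\E,
\]
where
\[
\E=\frac{\|J-f\|+6D\sqrt\gamma\,\sum_i\|f_i\|}{\sqrt\kappa}+e^{-\gamma\kappa K/2}\|J\|.
\]
For each finite $m$, the two bounds hold without the $\limsup$, with probability at least $1-\nu$, if the norms in $\E$ are replaced by $\|\cdot\|_m$ and $\sqrt{2\epsilon_m/\kappa}$ is added to $\E$.

\textbf{Proof:} The finite time statement is Lemma 1(i) combined with Lemma 2. Take $\nu=(m+1)^{-2}$, so that $\epsilon_m\to0$. By the Borel--Cantelli lemma, the finite time bounds hold for all large $m$, almost surely. By the ergodic theorem, $\|V\|_m\to\|V\|$ for every function $V$ on $S$. \hfill$\Box$

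\textbf{Remark:} Take $K=\lceil\log(1/\gamma)/(\gamma\kappa)\rceil$, and let $f$ be the projection of $J$ on the span $W$ of all the features of $\mathcal I$. Then every agent in $\mathcal I$ meets the bound (\ref{classical}) for $W$ up to $O(\sqrt\gamma)$, and any two of them agree up to $O(\sqrt\gamma)$. An excess error $\varepsilon$ thus costs $O(\varepsilon^{-2}\log(1/\varepsilon))$ rounds. The connectivity in (A3) cannot be dropped, since faulty agents who separate two honest groups can simply stay silent.

When everyone is honest, the averaged form of the scheme recovers the centralized solution exactly. In this form the online regression of each round is replaced by a projection:
\begin{equation}
V^i_{k+1}=V^i_k+\gamma\,\Pi^i_k\big(T^{(\lambda)}V^i_k-V^i_k\big).\label{ideal}
\end{equation}
Here $\Pi^i_k$ projects on the span of the features of $i$, of $V^i_k$, and of the $V^j_k$, $j\in\N(i)$. Let $W\ne\{0\}$ be the span of all features. Choose linear maps $\Lambda_i$ from $W$ to the span of the features of $i$ with $\sum_i\Lambda_i=I$, and put $C:=\sum_i\|\Lambda_i\|\ge1$.

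\textbf{Theorem 2:} Let $\mathcal I$ be the whole network, $n\ge2$, and $\gamma\le\kappa/(24DC)^2$. From any initial functions in $W$, every $V^i_k$ in (\ref{ideal}) converges geometrically to the centralized TD($\lambda$) fixed point $V_W$.

\textbf{Proof:} The iterates stay in $W$, so we may replace $T^{(\lambda)}$ by $T:=\Pi_WT^{(\lambda)}$, which fixes $V_W$. Use the notation of Lemma 1 with $V_W$ in place of $J$. Inequalities (\ref{ustep}) and (\ref{estep}) do not depend on the initial values. Now $h^i_k$ is orthogonal to the range of $\Pi^i_k$, and $\|g^i_k\|\le\|\rho^i_k\|$. For any $K\ge1$, put
\[
N(x,y)^2:=\frac{\|x_K\|^2}\gamma+\sum_{k<K}\big(\kappa\|x_k\|^2+\|y_k\|^2\big).
\]
Let $Q:=\max_oN(V^o-V_W,\rho^o)$ and $E_0:=\max_o\|V^o_0-V_W\|$. The inner product in (\ref{ustep}) vanishes, so on every link
\[
N(u,\sigma)\le U:=2E_0/\sqrt\gamma+2\sqrt\gamma\,Q.
\]
Let $o$ attain $Q$, and put $e_k:=V^o_k-V_W$. For a link $\{i,j\}$ and a linear map $\Lambda$ on $W$, summation by parts gives
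\[
\sum_{k<K}\ip{\Lambda e_k}{h^i_k-h^j_k}=\sum_{k<K}\big(\ip{\Lambda e_k}{\sigma_k}+\ip{\Lambda g^o_k}{u_{k+1}}\big)-\frac{\ip{\Lambda e_K}{u_K}-\ip{\Lambda e_0}{u_0}}\gamma.
\]
By the Cauchy--Schwarz inequality, its modulus is at most $\|\Lambda\|(3QU/\sqrt\kappa+2E_0^2/\gamma)$. Also $\ip{e_k}{h^o_k}=\sum_i\ip{\Lambda_ie_k}{h^o_k-h^i_k}$. Summing (\ref{estep}), and using paths of length at most $D$, we get
\[
(1-\gamma)Q^2\le E_0^2/\gamma+2DC\big(3QU/\sqrt\kappa+2E_0^2/\gamma\big).
\]
The coefficient of $Q^2$ on the right is $12DC\sqrt{\gamma/\kappa}\le\frac12$. Hence $Q\le C'E_0$, with $C'$ independent of $K$ and of the initial values. Put $x_k:=\sum_i\|V^i_k-V_W\|^2$. Starting afresh at any $k$ and letting $K\to\infty$, we obtain $\sum_{l\ge k}x_l\le C''x_k$ for a constant $C''>1$. These tail sums therefore shrink by the factor $1-1/C''$ at every step. \hfill$\Box$

\section{Average cost}

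Let $\mu^*:=\sum_x\eta(x)\bar c(x)$, and let $J$ be any solution of the Poisson equation $J=\bar c-\mu^*+PJ$. Only differences of $J$ matter. We therefore measure the error of a sequence by its increments,
\[
|x|_\nabla:=\limsup_{m\to\infty}\Big(\frac1m\sum_{t<m}\big(x(t+1)-x(t)\big)^2\Big)^{1/2}.
\]
For an estimate $v$, the quantity $|v-J|_\nabla$ is the root mean square error of the advantages $c_t-\mu^*+v(t+1)-v(t)$. See Ollivier (2018) for its role in policy gradient methods.

We run (\ref{predict})--(\ref{learn}) with $\alpha=1$, $\lambda=0$, and three changes. The cost $c_t$ is replaced by $c_t-\mu_t$, where $\mu_1:=0$ and $\mu_t$ is the mean of $c_1,\dots,c_{t-1}$. Messages are clipped and scaled with $H:=2\gamma K+2$. In round $k$, the map $\Gamma$ in (\ref{predict}) clips to $[-2\gamma k-2,\,2\gamma k+2]$. The output of agent $i$ is $\bar v^i:=\frac1K\sum_{k<K}v^i_k$.

\textbf{Theorem 3:} Assume (A1)--(A3) and $\gamma K\ge1$, and let $f=\sum_{i\in\mathcal I}f_i$ be as in Theorem 1. Almost surely, for all $i\in\mathcal I$ and $j\in\N(i)\cap\mathcal I$,
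\[
|\bar v^i-J|_\nabla\le(1+4\gamma)\E',\qquad|\bar v^i-\bar v^j|_\nabla\le4\sqrt\gamma\,\E',
\]
where $\E'=2\|J-f\|+6D\sqrt\gamma\sum_i\|f_i\|+\|J\|/\sqrt{\gamma K}$.

\textbf{Proof:} By induction, $|v^i_k(t)|\le2\gamma k$. So the target $c_t-\mu_t+v^i_k(t+1)$ lies in the clipping interval of round $k$, and the proof of (\ref{regret}) applies unchanged. Define $T$ by (\ref{T}) with $\alpha=1$ and $\lambda=0$. It is nonexpansive and fixes $J$. With $e:=v-J$, we have $(Tv-v)(t)=e(t+1)-e(t)$ for $t<m$.

In the second half of the proof of Lemma 2, $q$ is still bounded, and for $t<m$,
\[
q(t)=\big(c_t-\mu^*+J(X_{t+1})-J(X_t)\big)+(\mu^*-\mu_t).
\]
The first bracket is a bounded martingale difference, and the second tends to zero almost surely. Since $x$ is bounded and adapted, $\ip{q}{x}_m\to0$ almost surely. Thus (\ref{hyp}) holds in $\R^m$ with an $\epsilon$ that tends to zero. For $t<m$, $\bar\rho^i(t)$ is the increment of $\bar v^i-J$. Lemma 1(ii) and the ergodic theorem complete the proof. \hfill$\Box$

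\textbf{Remark:} The bound involves no spectral gap of $P$, and the chain may be periodic.

\section{Discussion}

\begin{enumerate}

\item \textit{\large Comparison with bootstrapping from neighbors:}

For a polling matrix $[[q(i,j)]]$, the scheme of Mathkar and Borkar (2013) converges to the solution of $V^i=\Pi_iT^{(0)}\sum_jq(i,j)V^j$, where $\Pi_i$ projects on the features of $i$. Their bound is proportional to $\max_i\|J-\Pi_iJ\|$. Theorem 1 replaces this by the distance from $J$ to the pooled span, which is at most $\min_i\|J-\Pi_iJ\|$.

The difference is real, because their scheme can be far worse than no gossip. Let $S=\{-1,1\}$, let the state flip with a small probability, and let $c\equiv1$, so that $J\equiv H$. Take two agents with the single features $1+x/\sqrt H$ and $1-x/\sqrt H$, and $q(i,j)\equiv\frac12$. Both limiting weights solve $(1+1/H)r=1+\alpha r$. So $r=H/2$, and both errors are at least $H/2$. Without gossip, both errors tend to $H/\sqrt{H+1}<\sqrt H$ as the flip probability tends to zero. Hence their scheme can raise the maximum error by an unbounded factor. Here $J$ lies in the pooled span, so the error of our scheme can be made arbitrarily small.

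\item \textit{\large Optimal stopping and nonlinear learners:}

Take $\lambda=0$. Lemma 1 does not need $T$ to be affine. Given a stopping cost $\psi:S\to[-H,H]$ observed by all agents, let $J$ solve $J=\bar c+\alpha P\min(\psi,J)$, as in Tsitsiklis and Van Roy (1999). In $\delta(t)$, in $\xi_t$ and in the sum in (\ref{T}), replace $v(t+1)$ and $J(X_{t+1})$ by their minima with $\psi(X_{t+1})$. The targets remain in $[-H,H]$, the map $T$ remains an $\alpha$-contraction fixing $J$, and $q(t)=\xi_t$ for $t<m$. So Theorem 1 holds as stated for this control problem.

Nor must the features be fixed. Suppose agent $i$ has a class $\mathcal C_i$ of functions bounded by one, and an online learner whose outputs $\varphi(t)\in[-1,1]$ satisfy
\[
\sum_{t\le m}y(t)\big(V(X_t)-\varphi(t)\big)\le o(m)\qquad\text{for all }V\in\mathcal C_i,
\]
for every bounded sequence $y$ with $y(t)$ revealed after $\varphi(t)$. Run one copy per round, with $y=\delta-g=\tilde h$, and use $\varphi(t)$ in place of $\phi^i(X_t)$. If $f_i$ is a nonnegative combination of members of $\mathcal C_i$ with total weight $a$, then $\ip{\tilde h}{f_i}_m\le\ip{\tilde h}{a\varphi}_m+o(1)$. So the left side of (\ref{regret}) is again at most $o(1)$, and the almost sure bounds of Theorem 1 hold for such $f_i$.

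\item \textit{\large One-way links:}

Lemma 1 uses each link in both directions. Bayesian agents do not need this: they agree on a directed ring (Borkar and Varaiya 1982), although agents with other decision rules may not (Parikh and Krasucki 1990). For TD learners the answer depends on the discount factor.

Let $\lambda=0$, let all $n$ agents be honest, and let $\N(i)$ be the set of agents that $i$ hears. Call $(V^1,\dots,V^n)$ a \textit{rest point} if each $V^i$ is the TD(0) fixed point on some subspace that contains the features of $i$ and all $V^j$, $j\in\N(i)$. This includes the fixed points of (\ref{ideal}). Call it a \textit{stalemate} if, in addition, the $V^i$ are pairwise distinct, each is what its agent would obtain alone, and the features of any two agents together span $\R^S$.

A \textit{Laplacian} is a nonzero real matrix $L$ with zero row sums and $L_{ij}=0$ unless $j=i$ or $j\in\N(i)$. Its signs are unrestricted. Writing $L_s$ and $L_a$ for the symmetric and antisymmetric parts, define the Hermitian matrix
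\[
Y(L):=\sqrt{1-\alpha^2}\,L_s+\im\alpha L_a.
\]

\textbf{Theorem 4:} (a) If no Laplacian has $Y(L)\succeq0$, there are a chain, a cost and features that give a stalemate.

(b) If some Laplacian has $Y(L)\succeq0$ of rank $n-1$, then for every chain, cost and choice of features, every rest point is a consensus.

(c) On a directed ring with $n\ge3$, (a) applies if $\alpha>\sin(\pi/n)$ and (b) applies if $\alpha<\sin(\pi/n)$.

(d) If no link is two-way and $|\N(i)|\le d$ for all $i$, then (a) applies whenever
\[
\frac1{1-\alpha^2}>2(d+1).
\]
This is sharp: for every prime $n=2d+1\equiv3\pmod4$, (b) applies to the Paley tournament whenever $1/(1-\alpha^2)<2(d+1)$.

\textbf{Proof:} Put $A:=I-\alpha P$. Let $\mathcal B$ be the space of real $n\times n$ matrices with $B_{ij}=B_{ii}$ for $j\in\N(i)$. Its orthogonal complement consists of the Laplacians and zero. Put $Z(B):=\alpha B_s+\im\sqrt{1-\alpha^2}B_a$. Both $Y$ and $Z$ are linear bijections from real matrices to Hermitian matrices, and
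\begin{equation}
\tr\big(Y(L)Z(B)\big)=\alpha\sqrt{1-\alpha^2}\sum_{i,j}L_{ij}B_{ij}.\label{dual}
\end{equation}

(a) If $Z(\mathcal B)$ contained no positive definite matrix, the separation theorem would give a nonzero positive semidefinite matrix orthogonal to it. By (\ref{dual}) this matrix would be $Y(L)$ for a Laplacian $L$. So $Z(B)\succ0$ for some $B\in\mathcal B$.

Then $B_s\succ0$. By the normal form of an antisymmetric matrix, $B$ is congruent to a direct sum of blocks $\left(\begin{smallmatrix}1&-t\\ t&1\end{smallmatrix}\right)$ with $|t|<\alpha/\sqrt{1-\alpha^2}$, and possibly one block $(1)$, for which we put $t=0$. For each block, choose $\omega$ in the open unit disc with $\arg(1-\alpha\omega)=\arctan t$. For large $N$, $\omega$ is a strictly positive convex combination of the $N$th roots of unity. So there is a random walk on $\mathbb Z_N$, with all step probabilities positive, for which $e^{2\pi\im x/N}$ has eigenvalue $\omega$. On the plane spanned by $\cos(2\pi x/N)$ and $\sin(2\pi x/N)$, the form $\ip{u}{Av}$ is congruent to the $2\times2$ block above. For the block $(1)$ we use only the cosine.

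Run these walks independently. The planes are invariant under $A$ and mutually orthogonal. Hence there are linearly independent functions $e^1,\dots,e^n$ with $\ip{e^j}{Ae^i}=B_{ij}$. Choose $J$ with $\ip{J}{Ae^i}=B_{ii}$ for all $i$, and put $c(x,y):=(AJ)(x)$ and $V^i:=J-e^i$. A common rescaling ensures $|c|\le1$. The Bellman residual of $V^i$ is $Ae^i$, and
\[
\ip{V^j}{Ae^i}=B_{ii}-B_{ij}=0\qquad\text{for } j\in\N(i)\cup\{i\}.
\]
Let the features of $i$ span the hyperplane orthogonal to $Ae^i$. It contains these $V^j$, and $V^i$ is its TD(0) fixed point. The hyperplanes are distinct, so we have a stalemate.

(b) At a rest point, put $e^i:=J-V^i$ and $B_{ij}:=\ip{e^j}{Ae^i}$. The residual $Ae^i$ is orthogonal to $V^j-V^i$ for $j\in\N(i)$, so $B\in\mathcal B$. For $x\in\mathbb C^n$ and $u:=\sum_i\bar x_ie^i$, we have $x^*Bx=\|u\|^2(1-\alpha\omega)$ for some $|\omega|\le1$, because $\|P\|\le1$. Hence
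\[
x^*Z(B)x=\alpha\|u\|^2\big(1-\alpha\operatorname{Re}\omega+\sqrt{1-\alpha^2}\operatorname{Im}\omega\big)\ge0.
\]
Since $\mathbf1^TY(L)\mathbf1=0$, the kernel of $Y(L)$ is spanned by $\mathbf1$. By (\ref{dual}), $\tr(Y(L)Z(B))=0$. So $Z(B)$, and with it $B_s$, is a multiple of $\mathbf1\mathbf1^T$. Then $\ip{e^i-e^j}{A(e^i-e^j)}=0$, which forces $e^i=e^j$.

(c) If $Y(L)\succeq0$, then $Y(L)\mathbf1=0$, so the columns of $L$ also sum to zero. On the ring, $L$ is then a multiple of the identity minus the cyclic shift, and the multiple is positive because $\tr Y(L)\ge0$. Up to this factor, the eigenvalues of $Y(L)$ are
\[
\sqrt{1-\alpha^2}\,\big(1-\cos(2\pi l/n)\big)-\alpha\sin(2\pi l/n),\qquad 0\le l<n.
\]
Those with $l\ne0$ are positive if $\alpha<\sin(\pi/n)$, and the one with $l=1$ is negative if $\alpha>\sin(\pi/n)$.

(d) Let $L$ be a Laplacian, $a:=\sum_iL_{ii}^2$ and $b:=\sum_{i\ne j}L_{ij}^2>0$. The zero row sums give $a\le db$. Since $L_{ij}L_{ji}=0$ for $i\ne j$, the squared Frobenius norms of $L_s$ and $L_a$ are $a+b/2$ and $b/2$. If $Y(L)\succeq0$, so is its complex conjugate, and
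\[
0\le\tr\big(Y(L)\overline{Y(L)}\big)=(1-\alpha^2)(a+b/2)-\alpha^2b/2.
\]
This forces $1/(1-\alpha^2)\le2(d+1)$. For the Paley tournament, let $L$ be $dI$ minus the adjacency matrix. Both $L_s$ and $L_a$ annihilate $\mathbf1$. On its orthogonal complement $L_s=\frac n2I$, and $\im L_a$ has eigenvalues $\pm\frac12\sqrt n$, since a quadratic Gauss sum has modulus $\sqrt n$. So (b) applies if $n(1-\alpha^2)>\alpha^2$, that is, if $1/(1-\alpha^2)<n+1=2(d+1)$. \hfill$\Box$

The angle $\pi/n$ in (c) is the one in Asplund's (1970) criterion for $n$-cyclic monotonicity. By (c), for every $\alpha>0$ there is a directed ring around which TD learners can pass their estimates forever and gain nothing, although any two of them together could represent $J$ exactly. So the aggregation along long paths that Kearns et al (2025) prove for regression does not survive bootstrapping.

\item \textit{\large What remains open:}

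Our scheme sends $K$ scalars in each direction of each link per time step, where an agent of Mathkar and Borkar polls for one. The agents must also keep communicating in order to predict. Some such cost is unavoidable: if the states are i.i.d., a feature observed at distance $D$ cannot help in fewer than $D$ rounds. We have not shown that our number of rounds, or the rate in $m$, is optimal. Theorem 4 leaves undecided the case in which Laplacians with $Y(L)\succeq0$ exist but none of these matrices has rank $n-1$. Finally, the tolerance of faults relies on all honest agents seeing the same costs, and we do not know how much of it survives when costs are private.

\end{enumerate}

\end{document}
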